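\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\ii{\mathrm{i}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}

\title{Multigrid methods and subdivision schemes:\\ a short proof of the approximation property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider circulant matrices generated by a nonnegative trigonometric polynomial whose only zero lies at the origin and has order $m$. Charina, Donatelli, Romani and Turati showed that a convergent, $\ell^\infty$-stable univariate subdivision scheme of any arity which generates polynomials up to degree $m-1$ defines grid transfer operators with the V-cycle approximation property. As in their statement, the constant may depend on the level, but not on the matrix size. We give a short, self-contained proof of this theorem. Lagrange's identity bounds the distance to the range of the grid transfer operator, without reference to the system matrix, and the inequality $|\sin gt|\le g|\sin t|$ handles the coarser levels. The same distance estimate gives their two-grid theorem.
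\end{abstract}

\section{Introduction}

A multigrid method for a Hermitian positive (semi)definite system
\[
A_n\bu=\mathbf b_n,\qquad \bu\in\CC^n,
\]
alternates smoothing steps with corrections taken from the range of a grid transfer operator $P_n$. In the convergence theory of Ruge and St\"uben \cite{RS}, what is required of $P_n$ is an inequality called the approximation property. It has one form for the two-grid method and a stronger one for the V-cycle.

Let $A_n$ be circulant, with a nonnegative polynomial symbol $f$ that vanishes only at the origin, to order $m$. Let $P_n$ be one step of a convergent subdivision scheme of arity $g\ge2$ with symbol $p$. The main theorem of Charina, Donatelli, Romani and Turati \cite[Theorem 3.5]{CDRT} says that generation of polynomials up to degree $m-1$ and $\ell^\infty$-stability imply the V-cycle approximation property on each level $j$, with a constant $\gamma_j$ independent of the matrix size. The contribution of the present paper is a simpler proof of this statement, which is Theorem \ref{t:main} below.

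To explain the simplification, we recall the earlier arguments. The proof in \cite{CDRT} follows \cite{AD,ADS,DSS}. It reduces the approximation property to a matrix inequality for the weighted symbol $p\sqrt f$, and then to the boundedness of a $g\times g$ matrix function. The entries of this function are treated case by case, by comparing orders of zeros. The proof also quotes the description of the zeros of the coarse symbols in \cite[Proposition 4.1]{DSS}, the stability criterion of \cite{JM}, and a characterization of polynomial generation. In later work on block symbols with $g=2$, Bolten, Donatelli, Ferrari and Furci \cite{BDFF} shorten the entrywise step of the two-grid analysis by a trace argument. They pass to the V-cycle through a result of Napov and Notay \cite{NN10} on the norm of the coarse grid projector.

We use none of these results, and no matrix function has to be analyzed. We measure the distance to the range of $P_n$ in the Euclidean norm, so that $f$ plays no role, and bound it by Lagrange's identity (Lemma \ref{l:dist}). This one estimate serves the two-grid method and all levels of the V-cycle. About the coarse symbols we then need only a lower bound, which follows by a one-line induction (Proposition \ref{p:levels}).

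Several of the ideas have precedents. The splitting into groups of $g$ frequencies is standard; see \cite{DSS}. The function $\Lambda$ in Lemma \ref{l:dist} is the squared sine of the angle between a Fourier mode and the range of $P_n$. Napov and Notay \cite{NN11} showed that the size of this angle, relative to the eigenvalue of the mode, governs two-grid and V-cycle convergence. An analogous function appears in the work of de Boor, DeVore and Ron \cite{BDR} on shift-invariant spaces. Lemma \ref{l:phi}, which passes from the subdivision scheme to its symbol, consists of classical arguments \cite{CDM,JM,JW,SF}. We include them so that the proof is complete.

Section \ref{s:back} fixes the notation. Section \ref{s:main} proves the distance estimate and deduces the two-grid and V-cycle theorems of \cite[Section 3]{CDRT}. Section \ref{s:ps} applies the results to pseudo-splines, and Section \ref{s:concl} concludes.

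\section{Background and notation}\label{s:back}

Throughout, $g\ge2$ is an integer, and arguments of periodic functions are taken modulo $2\pi$. The sets of \emph{$g$-corners} and \emph{$g$-mirror points} of $x$ are
\[
\Omega_g(x)=\{x+2\pi s/g:\ s=0,\dots,g-1\},\qquad M_g(x)=\Omega_g(x)\setminus\{x\}.
\]

\subsection{Univariate subdivision}

A finitely supported real mask $\mathbf p=(\mathrm p_\alpha)_{\alpha\in\ZZ}$ defines the subdivision operator $(S_{\mathbf p}\mathbf c)_\alpha=\sum_\beta \mathrm p_{\alpha-g\beta}\mathrm c_\beta$ and the \emph{symbol} $p(x)=\sum_\alpha \mathrm p_\alpha e^{-\ii\alpha x}$. The masks in \cite{CDRT} are symmetric, but we do not need this. A convergent scheme has a \emph{basic limit function} $\phi\neq0$, which is continuous, has compact support and satisfies $\phi(t)=\sum_\alpha\mathrm p_\alpha\phi(gt-\alpha)$; see \cite{CDM}. We use nothing else about convergence. For $\hat\phi(x)=\int_\RR\phi(t)e^{-\ii tx}\,dt$, the refinement equation reads
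\begin{equation}\label{e:ref}
g\,\hat\phi(gx)=p(x)\,\hat\phi(x),\qquad x\in\RR .
\end{equation}

\begin{definition}
The function $\phi$ is \emph{$\ell^\infty$-stable} if $\|\sum_\alpha \mathrm c_\alpha\phi(\cdot-\alpha)\|_\infty$ and $\|\mathbf c\|_\infty$ are equivalent norms on bounded sequences $\mathbf c$. The scheme \emph{generates polynomials up to degree $d$} if, for every polynomial $q$ of degree at most $d$, the sum $\sum_\alpha q(\alpha)\phi(\cdot-\alpha)$ is a polynomial of degree at most $d$.
\end{definition}

Since $\phi$ is real, it does not matter whether real or complex sequences are used.

\subsection{Multigrid methods for circulant matrices}

Let $n=gN$ and $G_n=\{2\pi r/n:\ r=0,\dots,n-1\}$. The vectors
\[
\bv_x=\bv_x^{(n)}=n^{-1/2}\bigl(e^{-\ii\alpha x}\bigr)_{\alpha=0}^{n-1},\qquad x\in G_n,
\]
are an orthonormal basis of $\CC^n$, and we write $\bu=\sum_{x\in G_n}\hat u(x)\bv_x$. The circulant matrix with symbol $f$ is defined by $C_n(f)\bv_x=f(x)\bv_x$.

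For a trigonometric polynomial $p$, the \emph{grid transfer operator} is $P_n=C_n(p)K_n^T$. Here $K_n^T\in\CC^{n\times N}$ inserts $g-1$ zeros after each entry of a vector. The sum $\sum_{y\in\Omega_g(x)}e^{-\ii\alpha y}$ equals $ge^{-\ii\alpha x}$ if $g$ divides $\alpha$, and zero otherwise. Hence
\begin{equation}\label{e:P}
P_n\bv^{(N)}_{gx}=g^{-1/2}\sum_{y\in\Omega_g(x)}p(y)\,\bv_y,\qquad x\in G_n .
\end{equation}
The sets $\Omega_g(x)$ partition $G_n$, and different sets give vectors \eqref{e:P} with no frequency in common.

Now let $f\ge0$ be a trigonometric polynomial, $n_j=g^{k-j}$ and $A_{n_0}=C_{n_0}(f)$. By \eqref{e:P}, the Galerkin matrices $A_{n_{j+1}}=P_{n_j}^HA_{n_j}P_{n_j}$ satisfy $A_{n_j}=C_{n_j}(f_j)$, where
\begin{equation}\label{e:fj}
f_0=f,\qquad f_{j+1}(gx)=\frac1g\sum_{y\in\Omega_g(x)}|p(y)|^2f_j(y).
\end{equation}
The $f_j$ are nonnegative trigonometric polynomials that do not depend on $k$.

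For $A_n=C_n(f)$, put $\|\bu\|_{A_n}=\|A_n^{1/2}\bu\|_2$. The \emph{coarse grid correction} is
\[
CGC_n=I_n-P_n(P_n^HA_nP_n)^{\dagger}P_n^HA_n .
\]
The Moore--Penrose inverse $\dagger$ gives this formula a meaning when $A_n$ is singular; see also Remark \ref{r:strang}. We have $A_n^{1/2}CGC_n=(I_n-Q)A_n^{1/2}$, where $Q$ is the orthogonal projector onto $\Ran(A_n^{1/2}P_n)$. This gives the standard bound
\begin{equation}\label{e:cea}
\|CGC_n\bu\|_{A_n}^2=\min_{\bw\in\CC^N}\|\bu-P_n\bw\|_{A_n}^2\le\|f\|_\infty\dist(\bu,\Ran P_n)^2,
\end{equation}
where $\dist$ is the Euclidean distance.

\begin{definition}
Let $D_n$ be the diagonal part of $A_n$. The \emph{two-grid} and \emph{V-cycle approximation properties} are, respectively,
\begin{align}
\min_{\bw\in\CC^N}\|\bu-P_n\bw\|_{D_n}^2&\le\gamma\,\|\bu\|_{A_n}^2,\label{e:tgm}\\
\|CGC_n\bu\|_{A_n}^2&\le\gamma\,\|A_n\bu\|_2^2,\label{e:v}
\end{align}
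for all $\bu\in\CC^n$, with $\gamma$ independent of $n$.
\end{definition}

These are (2.12) and (2.17) in \cite{CDRT}. The V-cycle requires \eqref{e:v} for each of the matrices $A_{n_j}$.

\section{Approximation properties and subdivision}\label{s:main}

We associate with $p$ the functions
\[
H(x)=\sum_{y\in\Omega_g(x)}|p(y)|^2,\qquad
\Lambda(x)=\frac1{H(x)}\sum_{y\in M_g(x)}|p(y)|^2,
\]
with $\Lambda(x)=1$ where $H(x)=0$. Thus $0\le\Lambda\le1$.

\begin{lemma}\label{l:dist}
For every trigonometric polynomial $p$, every multiple $n$ of $g$ and every $\bu\in\CC^n$,
\[
\dist(\bu,\Ran P_n)^2\le2\sum_{x\in G_n}\Lambda(x)\,|\hat u(x)|^2 .
\]
\end{lemma}

\begin{proof}
For a set $\Omega_g(x)=\{y_1,\dots,y_g\}\subset G_n$, define $a,b\in\CC^g$ by $a_r=\hat u(y_r)$ and $b_r=p(y_r)$. By \eqref{e:P}, the left-hand side is the sum of $\dist(a,\CC b)^2$ over these sets. If $b=0$, this term equals $\sum_r\Lambda(y_r)|a_r|^2$. Otherwise, by Lagrange's identity,
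\[
\begin{split}
\dist(a,\CC b)^2&=\frac{\|a\|_2^2\|b\|_2^2-|b^Ha|^2}{\|b\|_2^2}
=\frac{\sum_{r<s}|a_rb_s-a_sb_r|^2}{\|b\|_2^2}\\
&\le\frac{2\sum_{r\ne s}|a_r|^2|b_s|^2}{\|b\|_2^2}=2\sum_r\Lambda(y_r)|a_r|^2 .\qedhere
\end{split}
\]
\end{proof}

It remains to compare $\Lambda$ with $f$ for the two-grid method, and with $f^2$ for the V-cycle.

\subsection{Two-grid method}

The following result is \cite[Theorem 3.1]{CDRT}. It is not needed for the V-cycle. In conditions (i) of Theorems \ref{t:tgm} and \ref{t:v}, the mirror points move with $x$, as in \cite{DSS}.

\begin{theorem}\label{t:tgm}
Let $f$ and $p$ be trigonometric polynomials with $f(x)>0$ for $x\ne x_0$. Assume that
\begin{enumerate}
\item[(i)] $|p(x+2\pi s/g)|^2=O(f(x))$ as $x\to x_0$, for $s=1,\dots,g-1$,
\item[(ii)] $p(x_0)\ne0$.
\end{enumerate}
Then \eqref{e:tgm} holds.
\end{theorem}

\begin{proof}
Near $x_0$, the function $H$ is bounded away from zero by (ii), so $\Lambda=O(f)$ by (i). Elsewhere, $\Lambda\le1$ and $f$ is bounded away from zero. Hence $\Lambda\le Cf$ everywhere, and Lemma \ref{l:dist} gives $\dist(\bu,\Ran P_n)^2\le2C\|\bu\|_{A_n}^2$. The entries of $D_n$ are at most $\|f\|_\infty$, so $\gamma=2C\|f\|_\infty$ works.
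\end{proof}

\subsection{V-cycle and subdivision}

We begin with a single level.

\begin{theorem}\label{t:v}
Let $f$ and $p$ be trigonometric polynomials with $f(x)>0$ for $x\ne x_0$. Assume that
\begin{enumerate}
\item[(i)] $|p(x+2\pi s/g)|=O(f(x))$ as $x\to x_0$, for $s=1,\dots,g-1$,
\item[(ii)] $H(x)>0$ for all $x$.
\end{enumerate}
Then \eqref{e:v} holds.
\end{theorem}

\begin{proof}
Near $x_0$, we have $\Lambda=O(f^2)$ by (i) and (ii). Elsewhere, $\Lambda\le1$ and $f$ is bounded away from zero. Hence $\Lambda\le Cf^2$ everywhere. By \eqref{e:cea} and Lemma \ref{l:dist},
\[
\|CGC_n\bu\|_{A_n}^2\le2C\|f\|_\infty\sum_{x\in G_n}f(x)^2|\hat u(x)|^2=2C\|f\|_\infty\|A_n\bu\|_2^2 .\qedhere
\]
\end{proof}

In \cite[Theorem 3.4]{CDRT}, the hypotheses of Theorem \ref{t:v} are imposed on every level, with symbols $f_j$, $p_j$ and zeros $x_j$. That theorem therefore follows by applying Theorem \ref{t:v} level by level. We next use one symbol $p$ for all levels and make assumptions only on the finest one.

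\begin{proposition}\label{p:levels}
Let $f$ be a trigonometric polynomial, positive on $(0,2\pi)$, with a zero of exact order $m$ at $0$. Suppose that $p$ vanishes to order at least $m$ at each point of $M_g(0)$ and that $H>0$ everywhere. Then, for each $j\ge0$, the matrices $A_{n_j}$ and $P_{n_j}$ satisfy \eqref{e:v} with a constant that depends only on $f$, $p$, $g$ and $j$.
\end{proposition}

\begin{proof}
Put $\omega(x)=|\sin(x/2)|^m$ and $\eta=\min H>0$. By assumption, $f_0\ge c_0\omega$ for some $c_0>0$. Since $|\sin gt|\le g|\sin t|$, every $y\in\Omega_g(x)$ satisfies $\omega(gx)=\omega(gy)\le g^m\omega(y)$. So if $f_j\ge c_j\omega$, then \eqref{e:fj} gives
\[
f_{j+1}(gx)\ge\frac{c_j}{g}\sum_{y\in\Omega_g(x)}|p(y)|^2\omega(y)\ge\frac{c_j\eta}{g^{m+1}}\,\omega(gx).
\]
By induction, $f_j\ge c_j\omega$ with $c_j>0$ for all $j$. Thus $f_j$ is positive away from $0$, and $|p(x+2\pi s/g)|=O(|x|^m)=O(f_j(x))$ as $x\to0$, for $s=1,\dots,g-1$. Apply Theorem \ref{t:v} to $f_j$ and $p$ with $x_0=0$.
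\end{proof}

The two assumptions on $p$ are supplied by stability and polynomial generation.

\begin{lemma}\label{l:phi}
Let $S_{\mathbf p}$ be convergent, with an $\ell^\infty$-stable basic limit function $\phi$.
\begin{enumerate}
\item[(a)] $H(x)>0$ for all $x$.
\item[(b)] If $S_{\mathbf p}$ generates polynomials up to degree $m-1$, then $p$ vanishes to order at least $m$ at each point of $M_g(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\psi$ is continuous with compact support, then its periodization $\sum_\alpha\psi(t-\alpha)$ has the Fourier coefficients $\hat\psi(2\pi\kappa)$, $\kappa\in\ZZ$. We use this twice.

(a) The periodization of $e^{-\ii xt}\phi(t)$ is $e^{-\ii xt}\sum_\alpha e^{\ii\alpha x}\phi(t-\alpha)$. By stability, it is not identically zero. Hence, for every $x\in\RR$,
\begin{equation}\label{e:nz}
\hat\phi(x+2\pi\kappa)\ne0\quad\text{for some }\kappa\in\ZZ .
\end{equation}
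Apply this to $gx$ in place of $x$. Then \eqref{e:ref} gives $p(x+2\pi\kappa/g)\ne0$, so $H(x)>0$.

(b) For $0\le\mu<m$, the periodization of $t^\mu\phi(t)$ is $\sum_\alpha(t-\alpha)^\mu\phi(t-\alpha)$. Expanding $(t-\alpha)^\mu$ and using polynomial generation, we see that it is a polynomial. Being periodic, it is constant. Hence $D^\mu\hat\phi(2\pi\kappa)=0$ for $0\le\mu<m$ and $\kappa\ne0$. Given $y\in M_g(0)$, use \eqref{e:nz} to choose $\xi\in y+2\pi\ZZ$ with $\hat\phi(\xi)\ne0$. Then $g\xi\in2\pi\ZZ\setminus\{0\}$, and \eqref{e:ref} gives
\[
p(y+h)=\frac{g\,\hat\phi(g\xi+gh)}{\hat\phi(\xi+h)}=O(|h|^m),\qquad h\to0.\qedhere
\]
\end{proof}

We arrive at the main theorem, \cite[Theorem 3.5]{CDRT}.

\begin{theorem}\label{t:main}
Let $f$ be a trigonometric polynomial, positive on $(0,2\pi)$, with a zero of exact order $m$ at $0$. Let $S_{\mathbf p}$ be a convergent subdivision scheme of arity $g\ge2$ such that
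\begin{enumerate}
\item[(i)] $S_{\mathbf p}$ generates polynomials up to degree $m-1$,
\item[(ii)] its basic limit function is $\ell^\infty$-stable.
\end{enumerate}
Then, for each $j\ge0$, there is a constant $\gamma_j>0$, depending only on $f$, $p$, $g$ and $j$, such that for all $n_j=g^{k-j}$ with $k>j$,
\[
\|CGC_{n_j}\bu\|_{A_{n_j}}^2\le\gamma_j\,\|A_{n_j}\bu\|_2^2,\qquad\bu\in\CC^{n_j}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{l:phi}, the assumptions of Proposition \ref{p:levels} are satisfied.
\end{proof}

The variant under a Cohen-type condition, \cite[Theorem 3.9]{CDRT}, is equally immediate.

\begin{theorem}\label{t:cohen}
Let $f$ be as in Theorem \ref{t:main}. Suppose that the trigonometric polynomial $p$ vanishes to order at least $m$ at each point of $M_g(0)$ and has no zero in $[-\pi/g,\pi/g]$. Then the conclusion of Theorem \ref{t:main} holds.
\end{theorem}

\begin{proof}
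The points of $\Omega_g(x)$ are $2\pi/g$ apart, so one of them lies in $[-\pi/g,\pi/g]$. Thus $H>0$, and Proposition \ref{p:levels} applies.
\end{proof}

The proofs are now complete. We add three remarks on the scope of the results.

\begin{remark}\label{r:strang}
The matrix $A_n$ is often made definite by passing to $\tilde A_n=A_n+\theta\bv_0\bv_0^H$ with $\theta>0$. By \eqref{e:P}, the coarse matrices keep this form. Under the assumptions of Proposition \ref{p:levels}, we have $\bv_0\in\Ran P_n$. The residual of the best Euclidean approximation from $\Ran P_n$ is therefore orthogonal to $\bv_0$, and \eqref{e:cea} holds for $\tilde A_n$ with the same right-hand side. Since $\|\tilde A_n\bu\|_2\ge\|A_n\bu\|_2$, Theorems \ref{t:main} and \ref{t:cohen} hold for the corrected matrices with the same constants.
\end{remark}

\begin{remark}
The dependence of $\gamma_j$ on $j$, which is also allowed in \cite{CDRT}, cannot be removed. For $g=2$, $f=2-2\cos x$ and $p=1+\cos x$, formula \eqref{e:fj} gives $f_j=2^{-j}f$, so the best constants satisfy $\gamma_j=2^j\gamma_0$. A convergence rate independent of the number of levels calls for a uniform bound on the scaled constants $\gamma_j\|f_j\|_\infty$. Such a bound is not part of \cite[Theorem 3.5]{CDRT}, and we do not claim one. For results of that kind, see \cite{AD,ADS}.
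\end{remark}

\begin{remark}
Let $f$ be as in Theorem \ref{t:main}. The two-grid result \cite[Theorem 3.3]{CDRT} derives \eqref{e:tgm} from convergence and generation up to degree $\lceil m/2\rceil-1$, without stability. It also follows from our arguments, under the standing assumption of \cite{CDRT} that the matrices $P_n$ have full rank. By \eqref{e:P}, this assumption means that $H>0$ on every grid $G_{g^k}$.

Indeed, the proof of Lemma \ref{l:phi}(b) uses stability only to obtain \eqref{e:nz} on $M_g(0)$. As $\hat\phi$ is a nonzero entire function, \eqref{e:nz} fails at only finitely many points modulo $2\pi$. Suppose that it fails at $y_1\in M_g(0)$. Full rank lets us choose successively $y_{i+1}$ with $gy_{i+1}\equiv y_i$ and $p(y_{i+1})\neq0$. By \eqref{e:ref}, condition \eqref{e:nz} fails at every $y_i$. These points are distinct, because $i$ is the least exponent with $g^iy_i\equiv0$. This is a contradiction. Hence $p$ vanishes to order at least $\lceil m/2\rceil$ on $M_g(0)$. Then $|p(0)|^2=H(0)>0$, and Theorem \ref{t:tgm} applies.
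\end{remark}

\section{Application to primal pseudo-splines}\label{s:ps}

As observed in \cite[Section 4]{CDRT}, Theorem \ref{t:cohen} covers both families of grid transfer operators proposed there. The binary primal pseudo-splines of \cite{DHRS} have the symbols
\[
p_{J,L}(x)=2\cos^{2J}\frac x2\,\sum_{r=0}^{L}\binom{J-1+r}{r}\sin^{2r}\frac x2,\qquad 0\le L\le J-1 .
\]
The ternary ones, for $1\le L=2L'+1\le J$, have the symbols
\[
\tilde p_{J,L}(x)=3\Bigl(\frac{1+2\cos x}{3}\Bigr)^{J+1}\sum_{r=0}^{L'}\binom{J+r}{r}\Bigl(\frac43\sin^2\frac x2\Bigr)^r .
\]

\begin{proposition}
Let $f$ be as in Theorem \ref{t:main}. The conclusion of that theorem holds for $g=2$ and $p=p_{J,L}$ if $2J\ge m$, and for $g=3$ and $p=\tilde p_{J,L}$ if $J+1\ge m$.
\end{proposition}

\begin{proof}
Both sums are at least $1$. So $p_{J,L}$ vanishes only at $\pi$, to order $2J$, and $\tilde p_{J,L}$ vanishes only at $\pm2\pi/3$, to order $J+1$. Apply Theorem \ref{t:cohen}.
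\end{proof}

\section{Conclusions}\label{s:concl}

For univariate circulant matrices, the approximation theorems of \cite{CDRT} all follow from Lemma \ref{l:dist}. The two-grid property holds when $\Lambda\le Cf$, and the V-cycle property holds on level $j$ when $\Lambda\le C_jf_j^2$. In the main theorem, polynomial generation and stability make the numerator of $\Lambda$ vanish to order at least $2m$ at the origin. Stability also keeps the denominator $H$ positive, which bounds every coarse symbol from below by a positive multiple of $|\sin(x/2)|^m$.

\end{document}
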